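# String Re-writing Kernel with Unbounded Window Size: Cubic Time Is Optimal Unless Max-SAT Can Be Sped Up

Claude

*Autonomous unpublished manuscript*

## Abstract

The k-gram bijective string re-writing kernel (kb-SRK) compares two pairs of strings. For strings of length n, Bu, Li and Zhu (2012) proved that O(kn³) operations suffice to compute it, and inferred O(kn²) from experiments. We give three lower bounds for the setting where the window size k and the alphabet are part of the input and the wildcard penalty is any fixed rational number. First, exact computation in time $n^{3-\varepsilon}k^{O(1)}$ would solve Max-SAT, with clauses of unbounded width, exponentially faster than exhaustive search. Second, the same would follow from a multiplicative approximation in time $n^{8/3-\varepsilon}k^{O(1)}$, even within a factor $2^{k^{0.99}}$. Third, with no complexity assumption, monotone arithmetic circuits that compute the kernel from k-gram counts need size $n^{8/3-\varepsilon}$, already for some $k=n^{o(1)}$.

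## 1 Introduction

Kernel methods for paraphrasing and entailment need a similarity between two re-writings, and hence a function of four strings. The kb-SRK of Bu et al. (2012) obtains one by counting the re-writing rules common to both. It is a sum over about $n^4$ quadruples of k-grams. Its authors reduced the sum to $O(n^3)$ terms, and observed about $n^2$ terms on a paraphrase corpus.

We ask how far the cubic bound can be lowered by *any* algorithm whose cost, like theirs, is polynomial in k. We show that an exact algorithm cannot lower the exponent at all, unless Max-SAT with N variables and m clauses can be solved in time $2^{(1-\delta)N}(mN)^{O(1)}$ for some $\delta>0$. Under the same assumption, even a very coarse multiplicative approximation needs exponent 8/3. For monotone arithmetic circuits, a model which contains the algorithm of Bu et al., the exponent 8/3 is an unconditional lower bound.

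The difficulty is that a quadruple contributes to the kernel only if its character counts satisfy a linear equation. To keep many quadruples alive, we make the counts affine functions of a low-dimensional vector, so we cannot write arbitrary data into the strings. Moreover, all surviving quadruples have positive weight, so none is simply rejected. We simulate constraints in two ways, both using the polynomial that counts wildcard alignments. The exact bound uses a zero of this polynomial at a negative argument, which becomes reachable modulo a prime. The other two bounds use the fact that the mixed second difference of its logarithm is concentrated near the origin.

All three results need growing windows and alphabets. They say nothing about a fixed window size, such as the values $k\le4$ used in the original experiments.

## 2 Related Work

The kb-SRK and its algorithm are due to Bu et al. (2012; 2013). Gleize and Grau (2015) extended the kernel with types. To our knowledge, $O(kn^3)$ is the best published worst-case bound for unrestricted k, and no lower bound for general algorithms or for monotone circuits has been published.

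Reductions from satisfiability that split the variables and list partial assignments go back to Williams (2005). They give quadratic conditional lower bounds for edit distance and related measures (Backurs and Indyk, 2015; Bringmann and Künnemann, 2015). Such bounds were usually stated under the Strong Exponential Time Hypothesis, whose refutation was announced in 2026 (see MIT Hardness Group, 2026). Max-SAT of each fixed width also has a faster algorithm now, with a saving that vanishes as the width grows (Alman et al., 2026).

Our assumption concerns unbounded width. It follows from the hypothesis of Cygan et al. (2016) that CNF-SAT has no $2^{(1-\delta)N}m^{O(1)}$ algorithm, which those results leave open (MIT Hardness Group, 2026, Sec. 1.2).

We borrow several tools:

- Encoding data by points on a sphere comes from Behrend (1946), whose sets were used in a reduction from SAT by Abboud et al. (2019).
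- Lemma 3 is the width reduction of Schuler (2005), used for Max-SAT by Sakai et al. (2015).
- Lemma 8 is a weighted version of the thin-set method of Gashkov and Sergeev (2012).
- Using a random polynomial to avoid product sets is in the spirit of Bukh (2015).

## 3 Kernel and Statement of Results

Fix the wildcard penalty $\lambda\in(0,1]$, and assume that $\mu=\lambda^2$ is rational. For an integer $u\ge0$ and any v, let

$$F(u,v)=\sum_{i=0}^{u}\binom ui\,v(v-1)\cdots(v-i+1)\,\mu^i. \tag{1}$$

Note that $F(u,0)=F(0,v)=1$ and $F(1,v)=1+\mu v$.

A *double* is an ordered pair of characters. It is *identical* if the two are equal. For k-grams X and Y, let $X\otimes Y$ be the list of doubles $(X[i],Y[i])$. Given k-grams $X,Y,Z,W$, let $u_e$ and $v_e$ count the occurrences of the double e in $X\otimes Y$ and in $Z\otimes W$. By Eqs. (4) and (8) of Bu et al. (2012), $K_k((s_1,t_1),(s_2,t_2))$ is the sum of

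$$\bar K(X,Y,Z,W)=\prod_{e\text{ identical}}F(u_e,v_e)\prod_{e\text{ non-identical}}[u_e=v_e]\;u_e!\,\mu^{u_e} \tag{2}$$

over all occurrences of k-grams $X,Y,Z,W$ in $s_1,s_2,t_1,t_2$ respectively. Here $[\cdot]$ is the indicator of a condition.

Throughout, n is the maximum string length, k and the alphabet are part of the input, and $0<\varepsilon\le1/2$ is fixed. Max-SAT asks for the largest number of simultaneously satisfiable clauses, among m clauses of arbitrary width on N variables.

**Theorem 1.** *If $K_k$ can be computed exactly in time $n^{3-\varepsilon}k^{O(1)}$, then Max-SAT can be solved in time $2^{(1-\varepsilon/4)N}(mN)^{O(1)}$.*

**Theorem 2.** *The same conclusion holds if, for some fixed $\eta\in(0,1)$, $K_k$ can be approximated within a factor $2^{k^{1-\eta}}$ in time $n^{8/3-\varepsilon}k^{O(1)}$.*

Both reductions are deterministic. By taking medians of repeated calls, they also apply to bounded-error algorithms.

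For the third result, introduce one variable for each distinct k-gram of each of the four strings. The *kernel polynomial* is

$$\sum_{X,Y,Z,W}\bar K(X,Y,Z,W)\,\mathsf x_X\mathsf y_Y\mathsf z_Z\mathsf w_W .$$

Its value at the k-gram counts is $K_k$. A *monotone circuit* has variables and nonnegative real constants as inputs, and binary gates $+$ and $\times$. Its size is its number of nodes. The circuit may depend arbitrarily on the strings. Algorithm 2 of Bu et al. yields such a circuit of size $O(n^3)$: its counters are sums of products of two variables, and its output is a nonnegative combination of $O(n^3)$ products of counters.

**Theorem 3.** *For infinitely many n, there are a window size $k\le2^{O((\log\log n)^2)}$ and four strings of length at most n, over an alphabet that grows with n, whose kernel polynomial needs monotone circuits of size at least $n^{8/3-\varepsilon}$.*

## 4 Re-writing Gadgets

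### 4.1 Definition

Let $A,B,C,D$ be finite lists of integer vectors of one dimension. A quadruple $(a,b,c,d)\in A\times B\times C\times D$ is *balanced* if $b-a=d-c$. A *gadget* assigns words $X(a),Y(b),Z(c),W(d)$, all of one length, to the vectors in the lists. Its *weight* at a quadruple is the value (2) of the four words.

**Lemma 1.** *Given a gadget of length k on lists of size at most L, one can write down four strings of length at most $L(k+1)$ for which $K_k$ is the sum of the weights of all quadruples.*

*Proof.* Concatenate the words of each list, with a separator between consecutive words. Use four new characters as separators, one for each string. If a window contains a separator, it creates a non-identical double that occurs in only one of $X\otimes Y$ and $Z\otimes W$, so (2) vanishes. The remaining windows are the listed words. ∎

We single out a character $o$. The *reading* of a gadget at a quadruple is $(u,v)=(u_{(o,o)},v_{(o,o)})$. The *residual* is the product of all other factors of (2). Thus the weight is $F(u,v)$ times the residual.

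Gadgets can be concatenated in two ways.

- In a *product*, we first make their alphabets disjoint. The weights multiply.
- In a *sum*, we first make their alphabets disjoint except for $o$. Every double other than $(o,o)$ then belongs to one summand, so the readings add and the residuals multiply.

### 4.2 Three Basic Gadgets

**Lemma 2.** *Let $\ell$ be an integer linear form, and let all parameters below be integers.*

*(a) **Pad.** For $\gamma,\gamma'\ge0$, there is a gadget of length $\gamma+\gamma'$ with reading $(\gamma,\gamma')$ and residual 1.*

*(b) **Slider.** Put $x=\ell(a)+\gamma$ and $x'=\ell(c)+\gamma'$. Suppose that $0\le x\le M_s$, $0\le x'\le M_t$ and $|\ell(b-a)|,|\ell(d-c)|\le\Delta$ throughout the lists. There is a gadget of length $M_s+M_t+2\Delta$ with reading $(x,x')$ and residual*

$$[\ell(b-a)=\ell(d-c)]\;\mu^{2\Delta}\,F(M_s-x,M_t-x').$$

*(c) **Switch.** Suppose that $|\ell(b-a)-\theta|<\Lambda$ throughout the lists, and put $\psi=[\ell(b-a)\ne\theta]$. There is a gadget of length $\Lambda$ with reading $(\psi,\psi)$ and residual $\mu^{\Lambda-\psi}$ at every balanced quadruple.*

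*Proof.* (a) Take $X=Y=o^\gamma f^{\gamma'}$ and $Z=W=o^{\gamma'}\bar f^{\gamma}$.

(b) Put $y=\ell(b)+\gamma$ and $y'=\ell(d)+\gamma'$, and take

$$\begin{aligned}
X&=o^{x}\,e_1\cdots e_{2\Delta}\,e^{M_s-x}f^{M_t},& Y&=o^{y+\Delta}\,e^{M_s+\Delta-y}f^{M_t},\\
Z&=o^{x'}e_1\cdots e_{2\Delta}\,e^{M_t-x'}\bar f^{M_s},& W&=o^{y'+\Delta}e^{M_t+\Delta-y'}\bar f^{M_s}.
\end{aligned}$$

The non-identical doubles of $X\otimes Y$ are $(e_i,o)$ for $i\le\Delta+y-x$ and $(e_i,e)$ for the other i, each once. They agree with those of $Z\otimes W$ exactly when $y-x=y'-x'$. The double $(e,e)$ gives the factor F, and $(f,f)$ and $(\bar f,\bar f)$ give 1.

(c) Index positions and characters $e_i$ modulo $\Lambda$, with $e_0=o$. Let X have $e_{j-\ell(a)}$ at position j. Let Y have f at position $\ell(b)-\theta$ and $o$ elsewhere. Define Z and W in the same way from c and d. At a balanced quadruple, both lists of doubles consist of $(e_i,f)$ for $i\equiv\ell(b-a)-\theta$ and $(e_i,o)$ for every other i. ∎

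Exchanging the two re-writings in (b) gives a *mirrored slider*, with reading $(\ell(b)+\gamma,\ell(d)+\gamma')$.

**Example 1.** *Let $M_s=2$, $M_t=0$, $\Delta=1$, $x=y=1$ and $x'=y'=0$. The slider has words $X=o\,e_1e_2\,e$, $Y=o\,o\,e\,e$, $Z=e_1e_2\bar f\bar f$ and $W=o\,e\bar f\bar f$. Its reading is $(1,0)$ and its residual is $\mu^2$.*

### 4.3 Transformation of Max-SAT

A *system* consists of m Boolean constraints on N variables, each depending on at most w variables. To *solve* it is to find the largest number of constraints that hold simultaneously. We call a quantity *small* if it is $(2^wmN)^{O(1)}$, where the constants may depend on $\mu,\varepsilon,\eta$.

**Lemma 3.** *If systems can be solved in time $2^{(1-\varepsilon/4)N}$ times a small factor, then Max-SAT can be solved in time $2^{(1-\varepsilon/4)N}(mN)^{O(1)}$.*

*Proof.* We may assume that no clause repeats a variable. Put $w=2\lceil\log_2(m+1)\rceil+2$. While a clause has more than w literals, branch on the disjunction of its first w literals. In the first branch, make this disjunction mandatory, delete the clause and count it as satisfied. In the second branch, assign the w variables so that the disjunction is false.

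At a leaf, repeat each mandatory clause $m+1$ times and solve the system. The answer shows whether the mandatory clauses are satisfiable and, if so, gives the optimum subject to them.

A path takes the first branch at most m times. Hence at most $(m+1)^j$ leaves are reached by exactly j second branches, and each has $N-jw$ variables. Since $(m+1)2^{-(1-\varepsilon/4)w}\le1/2$, the costs are bounded by a geometric series in j. ∎

We encode assignments by permutations. Let $\Pi\subset\mathbb Z^g$ be the set of rearrangements of $(1,\dots,g)$, and let $\rho=\lfloor\log_2g!\rfloor$. By Stirling's formula, we can fix a constant g with

$$g\log_2(3g)\le(1+\varepsilon/12)\rho. \tag{3}$$

Identify $\{0,1\}^\rho$ with a subset $\Gamma\subseteq\Pi$. A vector $p\in\Gamma^r$ then consists of r *blocks* and encodes $\rho r$ bits. We write $p_J$ for its restriction to a set J of blocks. All vectors of $\Pi^J$ have the same norm, so for $p,p^*\in\Pi^J$,

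$$\langle p^*,p^*-p\rangle=\tfrac12\|p^*-p\|^2 \tag{4}$$

is a nonnegative integer that vanishes only when $p=p^*$.

## 5 Lower Bound for Exact Computation

### 5.1 An Isolated Zero

The polynomial $F(1,v)$ vanishes at $v=-1/\mu$. We first show that this is the only zero of F on a suitable grid.

**Lemma 4.** *There is an integer $\kappa\ge1$, depending only on $\mu$, with the following property. Let $M\ge1$ be an integer and $\alpha=\kappa M$. For integers $0\le\sigma\le M$ and $|\tau|\le M$, we have $F(1+\alpha\sigma,-1/\mu+\alpha\tau)=0$ if and only if $\sigma=\tau=0$.*

*Proof.* Call the two arguments u and v. If $\sigma=0$, the value is $\mu\alpha\tau$. Assume $\sigma\ge1$, so that $u\ge2$. Eq. (1) gives

$$\sum_{j\ge0}F(j,v)\frac{x^j}{j!}=e^x(1+\mu x)^v. \tag{5}$$

(1) Suppose $\tau\le0$. Replacing x by $-x$ turns the right side of (5) into

$$\exp\Big((|v|\mu-1)x+|v|\sum_{j\ge2}(\mu x)^j/j\Big).$$

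Since $|v|\mu\ge1$, its coefficient of $x^u$ is positive.

In the other cases $\tau\ge1$, and we take $\kappa$ large enough that $v\ge2(1+1/\mu)^2$. If v is an integer, then $F(u,v)\ge1$. This already completes the proof for $\lambda=1$. From now on v is not an integer.

(2) Suppose $\tau\ge\sigma$, so that $u-v\le1+1/\mu$. The terms $T_i$ of Eq. (1) are positive for $i\le\min(u,\lceil v\rceil)$. For $\lceil v\rceil\le i<u$,

$$|T_{i+1}/T_i|=\mu(u-i)(i-v)/(i+1)\le1/2 .$$

So the terms after $T_{\lceil v\rceil}$, if there are any, cannot cancel it, and $F(u,v)>0$.

(3) Suppose $1\le\tau<\sigma$. Put $E=u-v$, so that $E\ge\kappa M$ and $v\le EM$. By (5), $F(u,v)/(u!\mu^u)$ is the coefficient of $y^u$ in $e^{y/\mu}(1+y)^v$. In Cauchy's formula, deform the contour to the circle of radius $60M$ together with the two sides of the cut $[-60M,-1]$. The circle contributes at most

$$e^{60M/\mu}\,e^{E}\,(60M)^{-E}$$

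in absolute value. The contribution of the cut has absolute value

$$\frac{|\sin\pi v|}{\pi}\int_1^{60M}e^{-y/\mu}\Big(1-\frac1y\Big)^vy^{-E-1}dy\ \ge\ \frac{|\sin\pi v|}{\pi}\,e^{-3M/\mu}\,e^{-E}\,(3M)^{-E-1},$$

where we kept only $y\in[M+1,M+2]$. Here $|\sin\pi v|=|\sin(\pi/\mu)|$ is a positive constant. Since $20/e^2>2$, the ratio of the second bound to the first is at least

$$\frac{|\sin(\pi/\mu)|}{3\pi M}\,e^{-63M/\mu}\,2^{\kappa M}.$$

For large $\kappa$ this exceeds 1 for all $M\ge1$, so the coefficient is nonzero. ∎

### 5.2 Transformation of Constraints

Take a system, and add O(1) dummy variables so that $N=3\rho r$. Let

$$A=B=C=\Gamma^r,\qquad D=\{1-g,\dots,2g\}^{gr}.$$

Since $c+b-a$ always lies in D, the balanced quadruples correspond bijectively to the assignments $z=(a,b,c)$.

A *pattern* consists of a set J of at most w blocks and vectors $a^*,b^*,c^*\in\Gamma^J$. An assignment *matches* it if $(a_J,b_J,c_J)=(a^*,b^*,c^*)$. For each constraint, let J be the set of blocks it touches, and list all patterns on J that violate it. The total number of patterns is small. The number matched by z is the number $\mathrm{viol}(z)$ of constraints that z violates.

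Fix a pattern, and number the coordinates in J by $1,\dots,h$, where $h=g|J|$. Put $d^*=c^*+b^*-a^*$ and

$$\ell_1(p)=-\sum_{i=1}^h(g^ha^*_i+g^{i-1})p_i,\qquad \ell_2(p)=-g^h\sum_{i=1}^hb_i^*p_i,$$

$$\sigma=\ell_1(a_J-a^*)+\ell_2(b_J-b^*),\qquad \tau=\ell_1(c_J-c^*)+\ell_2(d_J-d^*). \tag{6}$$

**Lemma 5.** *At a balanced quadruple, $\sigma\ge0$. Moreover, $\sigma=\tau=0$ if and only if the assignment matches the pattern.*

*Proof.* For distinct $p,p'\in\{1,\dots,g\}^h$, the number $\sum_ig^{i-1}(p_i-p_i')$ is nonzero and has absolute value less than $g^h$. With (4), this shows that both terms of $\sigma$ are nonnegative, and that $\sigma=0$ exactly when $a_J=a^*$ and $b_J=b^*$. In that case, balance gives $d_J-d^*=c_J-c^*$, so $c_J=c^*$ implies $\tau=0$. Conversely, $\tau\equiv\sum_ig^{i-1}(c_i^*-c_i)\pmod{g^h}$, so $\tau=0$ implies $c_J=c^*$. ∎

Choose a small even $M\ge g$ such that the four terms in (6) have absolute value at most $M/2$, for all patterns and all vectors in the lists. Let $\alpha=\kappa M$.

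### 5.3 Computing the Optimum from the Kernel

A nonzero rational number is a *unit* at a prime P if P divides neither its numerator nor its denominator in lowest terms. Call P *good* if the following numbers are units:

- $\mu$, and $F(i,j)$ for all integers $0\le i,j\le\alpha M$;
- the values in Lemma 4 with $(\sigma,\tau)\ne(0,0)$.

These numbers are nonzero, and their total bit length is small. So only a small number of primes are not good. The first $N+1$ good primes are therefore small and can be found in small time.

Let P be one of them. Let $v_P$ be the integer in $[\alpha M,\alpha M+P)$ with $v_P\equiv-1/\mu\pmod P$. Then $F(1,v_P)=1+\mu v_P$ is $P^\nu$ times a unit, for some $\nu\ge1$.

For each pattern, form the sum of three gadgets:

1. a slider for $\alpha\ell_1$, with reading $(\alpha\ell_1(a_J-a^*),\ \alpha\ell_1(c_J-c^*)+\alpha M/2)$;
2. a mirrored slider for $\alpha\ell_2$, with reading $(\alpha\ell_2(b_J-b^*),\ \alpha\ell_2(d_J-d^*)+\alpha M/2)$;
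3. a pad with reading $(1,\ v_P-\alpha M)$.

Both sliders use $M_s=M_t=\alpha M$ and a small $\Delta$. At a balanced quadruple the residuals are units, so the weight of the sum is a unit times

$$F(1+\alpha\sigma,\ v_P+\alpha\tau).$$

For fixed u, $F(u,v)$ is a polynomial in v with coefficients in $\mathbb Z[\mu]$. Hence the displayed number is congruent modulo P to the value in Lemma 4. By Lemma 5, it is a unit if the pattern is not matched, and it equals $F(1,v_P)$ if the pattern is matched.

For each of the $gr$ coordinates, also take a slider whose form is that coordinate, with $\gamma=\gamma'=0$, $M_s=M_t=g$ and $\Delta=3g$. The product of these sliders has weight zero at unbalanced quadruples, and its weight is a unit at balanced ones.

Let G be the product of all these gadgets. Apply Lemma 1 to the product of $P-1$ copies of G. By Fermat's little theorem,

$$K_k=\sum_zP^{\nu(P-1)\,\mathrm{viol}(z)}\,\omega_z,\qquad \omega_z\equiv1\pmod P. \tag{7}$$

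Thus the exponent of P in $K_k$, divided by $\nu(P-1)$, is at least $\min_z\mathrm{viol}(z)$. Equality holds unless P divides the number of optimal assignments. That number lies between 1 and $2^N$, so it has at most N prime divisors. The least of the values obtained from our $N+1$ primes is therefore $\min_z\mathrm{viol}(z)$, which solves the system.

### 5.4 Time Complexity

In each of the $N+1$ calls, k is small. By (3), the lists have size at most $2^{(1+\varepsilon/12)N/3}$. Since $(3-\varepsilon)(1+\varepsilon/12)/3\le1-\varepsilon/4$, building the strings and making the calls takes time $2^{(1-\varepsilon/4)N}$ times a small factor. With Lemma 3, this proves Theorem 1. ∎

## 6 Lower Bounds for Approximation and Monotone Circuits

Rounding destroys the information in (7). We now encode the system in the magnitudes of the weights.

### 6.1 A Localized Ratio

For integers $U,V\ge0$, let

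$$R(U,V)=\frac{F(U,V)\,F(U+1,V+1)}{F(U+1,V)\,F(U,V+1)}.$$

**Lemma 6.** *We have $R(0,0)=1+\mu$ and $1\le R(U,V)\le1+(1+\max(U,V))^{-1/2}$.*

*Proof.* $F(U,V)$ is the total weight of the matchings in the complete bipartite graph with sides U and V, where each edge has weight $\mu$. By symmetry, assume $U\le V$. Draw a matching with probability proportional to its weight. Let $\xi$ and $\zeta=\xi+V-U$ be the numbers of unmatched vertices on the two sides.

Adding a vertex to the first side multiplies F by $\mathbb E[1+\mu\zeta]$. Adding one to the second side multiplies it by $\mathbb E[1+\mu\xi]$. Adding both multiplies it by $\mathbb E[(1+\mu\xi)(1+\mu\zeta)+\mu]$. Therefore

$$R(U,V)-1=\frac{\mu(1+\mu\operatorname{Var}\xi)}{(1+\mu\mathbb E\xi)(1+\mu\mathbb E\zeta)}. \tag{8}$$

This gives the value at the origin and the lower bound.

By (1), $(j+1)\Pr[\xi=j+1]=\phi(j)\Pr[\xi=j]$ for $0\le j\le U$, where

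$$\phi(j)=\frac{U-j}{\mu(V-U+j+1)}$$

is decreasing. Hence $\mathbb E\phi(\xi)=\mathbb E\xi$, and Chebyshev's association inequality gives $\mathbb E[\xi(\xi-1)]=\mathbb E[\xi\phi(\xi)]\le(\mathbb E\xi)^2$. So $\operatorname{Var}\xi\le\mathbb E\xi$, and (8) is at most $\mu/(1+\mu\mathbb E\zeta)\le1/(1+\mathbb E\zeta)$.

The same recurrence gives $\mu\mathbb E[\xi\zeta]=U-\mathbb E\xi=V-\mathbb E\zeta$. Also $\mathbb E[\xi\zeta]=\operatorname{Var}\xi+\mathbb E\xi\,\mathbb E\zeta\le\mathbb E\zeta+(\mathbb E\zeta)^2$. Together these yield $V+1\le(1+\mathbb E\zeta)^2$. ∎

### 6.2 Transformation of Constraints

To use Lemma 6, we must control the two components of a reading independently. This requirement lowers the exponent from 3 to 8/3.

Let $N=8\rho r$, and write an assignment as $z=(x_1,\dots,x_4,\delta_1,\dots,\delta_4)\in(\Gamma^r)^8$. Associate with it the following quadruple of vectors, each having four parts.

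| | Part 1 | Part 2 | Part 3 | Part 4 |
|---|---|---|---|---|
| $a$ | $x_1$ | $x_2+\delta_2$ | $0$ | $\delta_4$ |
| $b$ | $x_1+\delta_1$ | $x_2$ | $\delta_3$ | $0$ |
| $c$ | $0$ | $\delta_2$ | $x_3$ | $x_4+\delta_4$ |
| $d$ | $\delta_1$ | $0$ | $x_3+\delta_3$ | $x_4$ |

Table 1: Eight groups of variables, with three nonzero entries in each row.

Each row defines a list. An entry shown as $x_j$ or $\delta_j$ ranges over $\Gamma^r$, an entry shown as a sum ranges over $\{1,\dots,2g\}^{gr}$, and the entries vary independently. In each column, balance forces the sum to have the value shown. So balanced quadruples again correspond bijectively to assignments. By (3), the largest list size L satisfies

$$2^{N/4}\le L\le2^{(1+\varepsilon/12)3N/8},\qquad L^{8/3-\varepsilon}\le2^{(1-\varepsilon/4)N}. \tag{9}$$

Let $\mathrm{sat}(z)$ be the number of constraints that z satisfies.

**Lemma 7.** *For every system there is a gadget of small length whose weight is zero at unbalanced quadruples and is*

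$$c_0\,(1+\mu)^{\mathrm{sat}(z)+\mathrm{err}(z)},\qquad 0\le\mathrm{err}(z)\le\tfrac14,$$

*at the assignment z. The constant $c_0>0$ and each word can be computed in small time. Distinct vectors of a list receive distinct words.*

*Proof.* Below, "constant" means positive and independent of the assignment.

*One-sided sliders.* Let $\varphi$ be an integer affine function that is nonnegative on $\Gamma^r$. Since c vanishes in part 1, a slider on that part with $\gamma'=M_t=0$ has reading $(\varphi(x_1),0)$. Likewise, a mirrored slider on part 2 reads $(\varphi(x_2),0)$. With $\gamma=M_s=0$, a slider on part 3 reads $(0,\varphi(x_3))$, and a mirrored slider on part 4 reads $(0,\varphi(x_4))$. Because $F(u,0)=F(0,v)=1$, all of these have constant residual and constant weight at balanced quadruples.

Start with the product of one such slider for each coordinate of each part. Its weight is constant at balanced quadruples and zero elsewhere. Its words determine the vectors.

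*One pattern.* A pattern now consists of a set J of at most w blocks and a tuple $z^*=(x_j^*,\delta_j^*)_{j\le4}\in(\Pi^J)^8$. It is matched if $z_J=z^*$. Put

$$\sigma_j=\langle x_j^*,\,x_j^*-(x_j)_J\rangle,\qquad \psi=[(\delta_j)_J\ne\delta_j^*\text{ for some }j].$$

At a balanced quadruple, $b-a=(\delta_1,-\delta_2,\delta_3,-\delta_4)$, so $\sum_j\langle\delta_j^*,(\delta_j)_J\rangle$ is a linear form in $b-a$. By (4), it equals $\sum_j\|\delta^*_j\|^2$ exactly when $\psi=0$. Hence there is a switch with reading $(\psi,\psi)$.

Let $\alpha$ be a positive integer, chosen below. For $\gamma,\gamma'\in\{0,1\}$, let $G^{z^*}_{\gamma\gamma'}$ be the sum of the four one-sided sliders for $\alpha\sigma_j$, of $\alpha$ copies of this switch, and of a pad with reading $(\gamma,\gamma')$. Its weight at z is a constant times

$$\mu^{-\alpha\psi}F(U+\gamma,V+\gamma'),\qquad U=\alpha(\sigma_1+\sigma_2+\psi),\quad V=\alpha(\sigma_3+\sigma_4+\psi). \tag{10}$$

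If z matches the pattern, then $U=V=0$. Otherwise $\max(U,V)\ge\alpha$.

*Division.* Independent permutations of the coordinates within each block act transitively on $(\Pi^J)^8$. Applying them to both $z_J$ and $z^*$ preserves $(\sigma_1,\dots,\sigma_4,\psi)$. Therefore the product of (10) over all $z^*\in(\Pi^J)^8$ does not depend on z. It follows that the product of the gadgets $G^{z'}_{\gamma\gamma'}$ over all $z'\ne z^*$ has weight equal to a constant divided by (10). It has at most $(g!)^{8w}$ factors, which is a small number.

Take the product of $G^{z^*}_{00}$, $G^{z^*}_{11}$, and the reciprocals just built for $G^{z^*}_{10}$ and $G^{z^*}_{01}$. The powers $\mu^{-\alpha\psi}$ cancel, and the weight is a constant times $R(U,V)$.

*All patterns.* For each constraint, list the patterns in $(\Gamma^J)^8$ that satisfy it, where J is the set of blocks it touches. Their total number $m'$ is small, and z matches $\mathrm{sat}(z)$ of them. Multiply all their gadgets into the initial product, with $\alpha=1+\lceil(4m'/\ln(1+\mu))^2\rceil$.

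By Lemma 6, each matched pattern contributes $1+\mu$. The other patterns together contribute a factor between 1 and $\exp(m'/\sqrt\alpha)\le(1+\mu)^{1/4}$. To compute $c_0$, evaluate (2) at one assignment and divide by the values of R. ∎

### 6.3 Approximating the Kernel

Let $k_0$ be the length of the gadget in Lemma 7. Apply Lemma 1 to the product of T copies, so that $k=Tk_0$. Put $\beta=(1+\mu)^T$ and $\mathrm{opt}=\max_z\mathrm{sat}(z)$. Then

$$\beta^{\mathrm{opt}}\le K_k/c_0^T\le2^N\beta^{\mathrm{opt}+1/4}.$$

Since $\log_2\beta$ is linear in T, there is a small T with $\log_2\beta\ge8\max(N,k^{1-\eta})$. If $\hat K$ approximates $K_k$ within a factor $2^{k^{1-\eta}}$, then

$$\mathrm{opt}-\tfrac18\le\log_\beta(\hat K/c_0^T)\le\mathrm{opt}+\tfrac12 .$$

This determines the integer opt. By (9), the time is $2^{(1-\varepsilon/4)N}$ times a small factor. With Lemma 3, this proves Theorem 2. ∎

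### 6.4 Monotone Circuits

Consider polynomials in which every monomial contains exactly one variable from each of four groups. A set H of such monomials is *t-thin* if there are no two sets $\mathcal A,\mathcal B$, of t monomials each, with $\mathcal A\cdot\mathcal B\subseteq H$. We write $\mathcal K[\mathfrak m]$ for the coefficient of $\mathfrak m$ in $\mathcal K$.

**Lemma 8.** *Let H be t-thin, with $|H|\ge t\ge2$. Suppose that the coefficients of $\mathcal K$ lie in $[1,\beta^{1/4}]$ on H and in $[0,\beta^{-3/4}]$ elsewhere. If a monotone circuit for $\mathcal K$ has size $S<\beta^{1/4}/2$, then $S\ge|H|/t^3$.*

*Proof.* We may assume that every node reaches the output and computes a nonzero polynomial. A *parse tree* starts at the output and follows one child of each sum and both children of each product. Its weight is the product of its constants, and $\mathcal K[\mathfrak m]$ is the total weight of the parse trees that produce $\mathfrak m$.

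There is no cancellation. Hence all monomials at a given node use the same groups, and a nonconstant node occurs at most once in a parse tree.

For a nonconstant node j, let $P_j$ be its polynomial. Let $Q_j$ be the sum of the terms produced by its *contexts*, that is, by the distinct trees obtained from parse trees through j by deleting the subtree at j. Then $P_j[\mathfrak a]Q_j[\mathfrak b]\le\mathcal K[\mathfrak{ab}]$.

Put $\theta=1/(2S)>\beta^{-1/4}$. Let $\mathcal A_j$ and $\mathcal B_j$ be the sets of first and second members of the pairs $(\mathfrak a,\mathfrak b)$ with $P_j[\mathfrak a]Q_j[\mathfrak b]\ge\theta$. Suppose that $\mathfrak a\in\mathcal A_j$ has partner $\mathfrak b'$ and that $\mathfrak b\in\mathcal B_j$ has partner $\mathfrak a'$. Then

$$\mathcal K[\mathfrak{ab}]\,\mathcal K[\mathfrak a'\mathfrak b']\ge P_j[\mathfrak a]Q_j[\mathfrak b']\,P_j[\mathfrak a']Q_j[\mathfrak b]\ge\theta^2,$$

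so $\mathcal K[\mathfrak{ab}]>\beta^{-3/4}$. Thus $\mathcal A_j\cdot\mathcal B_j\subseteq H$. Call j *large* if $|\mathcal A_j|\ge t$. A large node has $|\mathcal B_j|<t$. The output is large, and no input is.

Fix $\mathfrak m\in H$. The groups used at j determine a factorization $\mathfrak m=\mathfrak a_j\mathfrak b_j$. The parse trees for $\mathfrak m$ through j have total weight $P_j[\mathfrak a_j]Q_j[\mathfrak b_j]$. The nodes for which this weight is below $\theta$ account for at most $S\theta=1/2$ in all, whereas $\mathcal K[\mathfrak m]\ge1$. So some parse tree for $\mathfrak m$ avoids them. At each of its nonconstant nodes, $\mathfrak a_j\in\mathcal A_j$ and $\mathfrak b_j\in\mathcal B_j$.

Charge $\mathfrak m$ to a lowest large node j of this tree. Given j, there are fewer than t possibilities for $\mathfrak b_j$. The children of j in the tree are constant or not large, so there are at most $\max(2(t-1),(t-1)^2)\le t^2$ possibilities for $\mathfrak a_j$. Each node is therefore charged at most $t^3$ times. ∎

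It remains to find a system whose optimal assignments form a large thin set. Let N be a large multiple of $8\rho$. Use one variable for each vector in the lists of Table 1, and identify each assignment with the monomial of its quadruple.

Put $t=5N$ and $w_0=\lceil2\log_2t\rceil$. Choose a uniformly random multilinear polynomial f over $\mathbb F_2$, of degree at most $w_0$, in the N bits of z. Its values at any $t^2\le2^{w_0}$ distinct points are independent and uniform, because the Reed–Muller code of order $w_0$ has dual distance $2^{w_0+1}$ (MacWilliams and Sloane, 1977, Ch. 13).

By (9), at most $(L+1)^4\le2^{2N}$ monomials have at most one variable from each group. So there are at most $2^{4Nt}$ candidate pairs $(\mathcal A,\mathcal B)$. If all members of $\mathcal A\cdot\mathcal B$ are assignments, then $\mathcal A$ and $\mathcal B$ use complementary groups and the $t^2$ products are distinct. The probability that f is constant on them is $2^{1-t^2}$. Since $4Nt+1<t^2$, we can fix an f whose two level sets are both t-thin.

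Let $f_1,\dots,f_{m_0}$ be the monomials of f, where $m_0\le(N+1)^{w_0}$. Let $\tilde f$ be their sum over the integers. Let v be the most frequent value of $\tilde f$, and let $H=\{z:\tilde f(z)=v\}$. Then H is t-thin and $|H|\ge2^N/(m_0+1)$.

Take the constraints $\neg(f_i\wedge f_j)$ for all ordered pairs $(i,j)$, together with $2v$ copies of each constraint $f_i$. This system has $w\le2w_0$, $m\le3m_0^2$ and

$$\mathrm{sat}(z)=m_0^2+v^2-(\tilde f(z)-v)^2 .$$

Its set of optimal assignments is H, and every small quantity is now $2^{O(\log^2N)}$.

Build the strings of Sec. 6.3, this time with $T=O(N)$ chosen so that $\beta^{1/4}>2^{N+1}$. After division by $c_0^T\beta^{\mathrm{opt}}$, which costs two nodes, the kernel polynomial satisfies the coefficient bounds of Lemma 8. Its monotone circuits therefore have size at least

$$\min(2^N,|H|/t^3)-2=2^{N-O(\log^2N)}.$$

Put $n=L(k+1)$. By (9), $k\le2^{O((\log\log n)^2)}$ and $n^{8/3-\varepsilon}\le2^{(1-\varepsilon/4)N+O(\log^2N)}$. For large N, this proves Theorem 3. ∎

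## 7 Normalization and Scope

Classifiers are usually given the normalized kernel $\tilde K(p,q)=K_k(p,q)/\sqrt{K_k(p,p)K_k(q,q)}$ of two re-writings p and q.

**Corollary 1.** *Theorem 1 remains true with the rational number $\tilde K^2$ in place of $K_k$. Theorem 2 remains true with $\tilde K$ in place of $K_k$.*

*Proof.* Let $p_0$ consist of the first k-grams of the two strings of p. The positive numbers $K_k(p,p_0)$ and $K_k(p_0,p_0)$ can be computed from (2) in time $n^2k^{O(1)}$, and

$$K_k(p,p)=\frac{K_k(p,p_0)^2}{\tilde K(p,p_0)^2\,K_k(p_0,p_0)}.$$

The same holds for q, so three normalized values determine $K_k(p,q)$. An approximation factor is at most cubed in this process. In Sec. 6.3 it then suffices to require $\log_2\beta\ge8\max(N,3k^{1-\eta})$. ∎

Two restrictions in our results cannot be dropped.

(1) The alphabet must grow. Over an alphabet $\Sigma$, each key in the algorithm of Bu et al. has at most $(k+1)^{|\Sigma|}$ values. For fixed $\Sigma$, their algorithm thus takes time $n^2k^{O(1)}$.

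(2) Multiplicative error cannot be replaced by constant additive error in $\tilde K$, as standard importance sampling shows. The feature vector of p is a sum of at most $n^2$ nonnegative vectors, one for each k-gram pair, and (2) gives the inner product of any two such vectors. By Cauchy–Schwarz, the sum $S_p$ of their norms is at most $n\sqrt{K_k(p,p)}$.

Sample one vector for p and one for q, in proportion to their norms, and return $S_pS_q$ times their cosine. This estimator has mean $K_k(p,q)$ and variance at most $n^2K_k(p,p)K_k(q,q)$. Taking $O(n^2/\theta^2)$ samples for each of $(p,q)$, $(p,p)$ and $(q,q)$ gives $\tilde K(p,q)$ within $\pm\theta$ with probability at least 2/3.

## 8 Conclusion

We have determined the exponent of exact kb-SRK computation for algorithms that are polynomial in the window size and work over unbounded alphabets. It is 3, as attained by the original algorithm, unless Max-SAT of unbounded width admits an exponential saving over exhaustive search. Multiplicative approximation needs exponent at least 8/3 under the same assumption, and monotone circuits need it unconditionally. We leave open where the last two exponents lie in $[8/3,3]$.

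## References

Abboud, A., Bringmann, K., Hermelin, D. and Shabtay, D. 2019. *SETH-based lower bounds for Subset Sum and Bicriteria Path*. Proc. of SODA.

Alman, J., Li, B., Pant, N., Pratt, K. and Williams, R. 2026. *Finding hypercliques faster than brute force*. arXiv:2611.05082.

Backurs, A. and Indyk, P. 2015. *Edit distance cannot be computed in strongly subquadratic time (unless SETH is false)*. Proc. of STOC.

Behrend, F.A. 1946. *On sets of integers which contain no three terms in arithmetical progression*. Proc. of the National Academy of Sciences, vol. 32.

Bringmann, K. and Künnemann, M. 2015. *Quadratic conditional lower bounds for string problems and dynamic time warping*. Proc. of FOCS.

Bu, F., Li, H. and Zhu, X. 2012. *String re-writing kernel*. Proc. of ACL, pp. 449–458.

Bu, F., Li, H. and Zhu, X. 2013. *An introduction to string re-writing kernel*. Proc. of IJCAI.

Bukh, B. 2015. *Random algebraic construction of extremal graphs*. Bulletin of the London Mathematical Society, vol. 47.

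Cygan, M., Dell, H., Lokshtanov, D., Marx, D., Nederlof, J., Okamoto, Y., Paturi, R., Saurabh, S. and Wahlström, M. 2016. *On problems as hard as CNF-SAT*. ACM Transactions on Algorithms, vol. 12.

Gashkov, S.B. and Sergeev, I.S. 2012. *A method for deriving lower bounds for the complexity of monotone arithmetic circuits computing real polynomials*. Sbornik: Mathematics, vol. 203.

Gleize, M. and Grau, B. 2015. *A unified kernel approach for learning typed sentence rewritings*. Proc. of ACL-IJCNLP, pp. 939–949.

MacWilliams, F.J. and Sloane, N.J.A. 1977. *The theory of error-correcting codes*. North-Holland.

MIT Hardness Group, Brunner, J., Demaine, E.D., Frei, F., Gomez, T., Hecher, M., Li, J. and Lynch, J. 2026. *ETH is dead, long live SH*. arXiv:2611.02650.

Sakai, T., Seto, K. and Tamaki, S. 2015. *Solving sparse instances of Max SAT via width reduction and greedy restriction*. Theory of Computing Systems, vol. 57.

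Schuler, R. 2005. *An algorithm for the satisfiability problem of formulas in conjunctive normal form*. Journal of Algorithms, vol. 54.

Williams, R. 2005. *A new algorithm for optimal 2-constraint satisfaction and its implications*. Theoretical Computer Science, vol. 348.
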